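# Horn Modal Logics: A Dichotomy for Uniform Lyndon Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which unimodal logics of universal Horn classes of frames have uniform interpolation. The Horn theory may be infinite and may use equality, and seriality may be added. For such a logic $\mathsf L$, the uniform interpolation property and the uniform Lyndon interpolation property are equivalent, and they hold iff $\mathsf L\subseteq\mathsf{KT}$ or $\mathsf L\not\subseteq\mathsf{S4}$. This criterion is decidable for finite Horn theories. For each finitely axiomatizable $\mathsf L$ that meets it, we compute uniform Lyndon interpolants, represented as dags, in single exponential time by a polynomial reduction to $\mathsf K$.

## 1 Introduction

A logic has the uniform interpolation property (UIP) if, among the consequences of a formula that avoid a given atom, there is always a strongest one. Pitts [15] established the UIP for intuitionistic logic, and Ghilardi [5] and Visser [17] did so for $\mathsf K$. It fails for $\mathsf{S4}$ [6] and $\mathsf{K4}$ [1]. The uniform Lyndon interpolation property (ULIP), due to Kurahashi [11], also keeps track of polarities. He proved it for $\mathsf K$, $\mathsf{KD}$, $\mathsf{KT}$, $\mathsf{KB}$, $\mathsf{KDB}$, and $\mathsf{KTB}$ and, via local tabularity, for $\mathsf{K5}$ and five of its extensions.

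Van der Giessen, Jalali, and Kuznets [7] gave a constructive proof of the ULIP for $\mathsf{K5}$. Their layered sequents reflect the fact that a rooted Euclidean frame consists of a root and at most two layers of worlds. Euclideanness and transitivity are very similar Horn conditions, yet one yields uniform interpolants and the other destroys them. We ask which Horn conditions behave like the former, and what replaces the two layers in general.

For non-uniform interpolation there is no such division: general positive results for Horn conditions are known for Craig interpolation [10,13] and for Lyndon interpolation [12]. For uniform interpolation, we are not aware of any classification of Horn conditions. We show that, for the logic $\mathsf L$ of any universal Horn class of frames with one relation, with or without seriality,

$$\mathsf L\text{ has the UIP}\iff \mathsf L\text{ has the ULIP}\iff \mathsf L\subseteq\mathsf{KT}\ \text{ or }\ \mathsf L\not\subseteq\mathsf{S4}.$$

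Every failure is inherited from $\mathsf{S4}$. The positive side includes all generalized Euclidean logics $\mathsf K+(\Diamond^m p\to\Box^n\Diamond p)$ with $n\ge1$, infinitely many of which are not locally tabular. Our proof shows that on this side there are two possibilities. Either the Horn conditions never make an edge skip a layer of a tree, or the tree can be folded onto a bounded number of layers. For $\mathsf{K5}$, folding leaves the root and the two layers of [7].

In both cases the interpolant is the $\mathsf K$-interpolant of an auxiliary formula. If $\mathsf L$ is finitely axiomatizable, this formula can be computed in polynomial time, and the interpolant in single exponential time. In particular, we obtain a syntactic construction for the five extensions of $\mathsf{K5}$ left for future work in [7], although it does not use their calculi. Exponential size is unavoidable already for $\mathsf K$ and $\mathsf{S5}$ [4].

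Several ingredients come from earlier work. Hemaspaandra and Schnoor [8] and Michaliszyn, Otop, and Kieroński [14] analyzed Horn conditions through their action on trees in order to classify the complexity of satisfiability. Our case distinction in Sect. 3 is close to theirs, and we prove the form we need directly. Reducing interpolation to $\mathsf K$ by adding axiom instances is Kracht's method for Craig interpolation [9]. The negative half adapts Bílková's transfer of the counterexample from $\mathsf{S4}$ to $\mathsf{K4}$ [1].

## 2 Preliminaries

Formulas are built from literals $p,\overline p$ and constants $\top,\bot$ using $\wedge,\vee,\Box,\Diamond$. Negation $\overline\varphi$ is defined by De Morgan laws, and $\varphi\to\psi:=\overline\varphi\vee\psi$. We write $\mathsf{Lit}(\varphi)$, $\mathsf{Sub}(\varphi)$, $\mathsf{md}(\varphi)$, and $|\varphi|$ for the literals, subformulas, modal depth, and length of $\varphi$.

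A *frame* is a pair $(W,R)$ with $W\neq\varnothing$ and $R\subseteq W\times W$. Paths may repeat worlds. A *homomorphism* is an edge-preserving map between frames. A homomorphism $f$ is a *bounded morphism* iff each successor of $f(x)$ is the image of a successor of $x$. See [2] for Kripke semantics, unravelling, and Sahlqvist's theorem.

**Definition 1 (Horn logics).** A *universal Horn sentence* is the universal closure of $A_1\wedge\dots\wedge A_k\to B$, where $k\ge0$, each $A_i$ has the form $xRy$ or $x=y$, and $B$ has one of these forms or is $\bot$. A *Horn class* consists of all frames satisfying some set of such sentences. A *Horn logic* is the set of formulas valid in all frames of a Horn class, or in all its serial frames (the *serial case*).

Horn classes are closed under isomorphism, induced subframes, and products of nonempty families. Throughout the paper, $\mathcal C$ is a Horn class and $\mathsf L$ is one of its two Horn logics.

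**Definition 2 (UIP and ULIP).** A *uniform Lyndon interpolant* of $\varphi$ w.r.t. a finite set $X$ of literals is a formula $\exists X\varphi$ such that

1. $\mathsf{Lit}(\exists X\varphi)\subseteq\mathsf{Lit}(\varphi)\setminus X$,
2. $\vdash_{\mathsf L}\varphi\to\exists X\varphi$, and
3. $\vdash_{\mathsf L}\varphi\to\psi$ implies $\vdash_{\mathsf L}\exists X\varphi\to\psi$ whenever $\mathsf{Lit}(\psi)\cap X=\varnothing$.

Logic $\mathsf L$ has the *ULIP* iff these always exist, and the *UIP* iff they exist for all $\varphi$ and all $X$ of the form $\{p,\overline p\}$.

The pre-interpolant $\forall\ell\varphi$ used in [7] is the negation of $\exists\{\overline\ell\}\overline\varphi$, so the two definitions of the ULIP agree. The next lemma is proved by a routine induction on $\psi$.

**Lemma 3.** *Let $g$ be a bounded morphism from the frame of a model $\mathcal N$ to that of a model $\mathcal M$. If $\mathcal N,a\vDash\ell$ implies $\mathcal M,g(a)\vDash\ell$ for all $a$ and all $\ell\in\mathsf{Lit}(\psi)$, then $\mathcal N,a\vDash\psi$ implies $\mathcal M,g(a)\vDash\psi$.*

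**Theorem 4 ([6]).** *$\mathsf{S4}$ does not have the UIP.*

A *tree* $(T,E)$ has a root $\rho$, edges from parents to children, and arbitrary branching. Each node $u$ has a finite depth $|u|$, and the nodes of one depth form a *layer*. A node counts as its own ancestor. The *height* of a node is the supremum of the lengths of paths starting at it, and the height of a tree is that of its root. The *meet* of $u$ and $v$ is their deepest common ancestor $x$. The pair $(u,v)$ has *shape* $(n,m)$ iff $xE^nu$ and $xE^mv$. Its *spine* consists of the ancestors of $u$ and those of $v$. We write $\Omega$ for the tree in which every node has countably infinitely many children.

## 3 Forks and Layers

**Definition 5 (Forks).** A *fork* is a finite tree $P$ with marked nodes $u_P,v_P$ that consists of their spine and, for each spine node $s$, one additional path of length $t_s\geq0$ starting at $s$, called its *tail*. The path from the root to the meet of the marked nodes is the *stem*. The *shape* of $P$ is that of $(u_P,v_P)$.

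Each fork is declared to be an *edge fork* or an *equality fork*. A frame $F$ *satisfies* it iff $h(u_P)Rh(v_P)$, resp. $h(u_P)=h(v_P)$, for every homomorphism $h\colon P\to F$. A fork is *valid* iff all frames in $\mathcal C$ satisfy it. It *fits* a pair $(u,v)$ in a tree $T$ iff some homomorphism $P\to T$ sends the root, $u_P$, and $v_P$ to $\rho$, $u$, and $v$.

| Axiom | Formula | Frame condition | Shape |
|---|---|---|---|
| $\mathsf t$ | $p\to\Diamond p$ | reflexive | $(0,0)$ |
| $\mathsf b$ | $p\to\Box\Diamond p$ | symmetric | $(1,0)$ |
| $\mathsf 4$ | $\Diamond\Diamond p\to\Diamond p$ | transitive | $(0,2)$ |
| $\mathsf 5$ | $\Diamond p\to\Box\Diamond p$ | Euclidean | $(1,1)$ |
| $\mathsf e_{n,m}$ | $\Diamond^mp\to\Box^n\Diamond p$ | $xR^nu\wedge xR^mv\Rightarrow uRv$ | $(n,m)$ |

*Table 1. Edge forks whose stem and tails have length 0.*

For a node $s$ of $P$, let $P_s[\alpha,\beta]$ be the conjunction of the formulas $\Diamond P_{s'}[\alpha,\beta]$ for the children $s'$ of $s$, together with $\alpha$ if $s=u_P$ and $\beta$ if $s=v_P$. Put $P[\alpha,\beta]:=P_\rho[\alpha,\beta]$ and

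$$\mathsf{ax}(P,\psi):=\begin{cases}\overline{P[\Box\overline\psi,\psi]}&\text{for an edge fork},\\ \overline{P[\overline\psi,\psi]}&\text{for an equality fork}.\end{cases}$$

Up to exchanging $p$ and $\overline p$, the formula $\mathsf{ax}(P,p)$ is a Sahlqvist axiom that corresponds to satisfying $P$. If $P$ is valid, then $\vdash_{\mathsf L}\mathsf{ax}(P,\psi)$ for all $\psi$.

**Definition 6 (Closure and profile).** For nodes of a tree $T$, write $u\rightsquigarrow v$ (resp. $u\approx v$) iff $h(u)Rh(v)$ (resp. $h(u)=h(v)$) for every homomorphism $h$ from $T$ to a frame in $\mathcal C$. The *closure* $T^*$ is the frame of $\approx$-classes in which $[u]$ sees $[v]$ iff $u\rightsquigarrow v$. The *profile* $S\subseteq\mathbb N^2$ of $\mathcal C$ is the set of shapes of valid edge forks.

Note that $\rightsquigarrow$ contains $E$ and is invariant under $\approx$, and that $(0,1)\in S$.

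**Lemma 7.** *Let $T$ be a tree.*

1. *If $u\rightsquigarrow v$ (resp. $u\approx v$), then some valid edge (resp. equality) fork of the same shape as $(u,v)$ fits $(u,v)$.*
2. *If $T$ has a homomorphism to a frame in $\mathcal C$, then $T^*\in\mathcal C$. If it has none, then $S=\mathbb N^2$.*
3. *If an equality fork of shape $(n,m)$ is valid, then $(n,m+1),(m,n+1)\in S$.*

*Proof.* (1) By first-order compactness, the relation in question already holds in a finite ancestor-closed subtree $T_0$ containing $u$ and $v$. Let $P$ have the spine of $(u,v)$, with $t_s$ the height of $s$ in $T_0$. Clearly $P$ fits $(u,v)$. There is also a homomorphism $T_0\to P$ fixing the spine: a node at distance $j$ from its deepest spine ancestor $s$ goes to the node at distance $j$ along the tail of $s$. Composing with it shows that $P$ is valid.

(2) Take the given homomorphism, together with one witnessing homomorphism for each failure of $\rightsquigarrow$ or $\approx$. These embed $T^*$ as an induced subframe into a product of frames from $\mathcal C$. If there is no homomorphism, then by compactness some finite tree, say of height $k$, has none. Then no frame in $\mathcal C$ has a path of length $k$, so every fork with a tail of length $k$ is valid.

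(3) Add a fresh child $u'$ to $u_P$ and a fresh child $v'$ to $v_P$. Then $u_P\rightsquigarrow v'$ and $v_P\rightsquigarrow u'$, and (1) applies. ∎

**Lemma 8.**

1. *If $S\neq\mathbb N^2$, then $\mathsf L$ is axiomatized over $\mathsf K$ by the formulas $\mathsf{ax}(P,p)$ for valid $P$, together with $\Diamond\top$ in the serial case.*
2. *$\mathsf L\subseteq\mathsf{S4}$ iff $S\subseteq\{0\}\times\mathbb N$, and $\mathsf L\subseteq\mathsf{KT}$ iff $S\subseteq\{(0,0),(0,1)\}$.*

*Proof.* (1) The axioms belong to $\mathsf L$. By Sahlqvist's theorem, it remains to show that $\mathsf L$ is valid in every frame $F$ that satisfies all valid forks and, in the serial case, is serial. Let $f\colon T\to F$ be the unravelling at any world $w$. By Lemma 7(2), $T^*\in\mathcal C$, and $T^*$ is serial if $F$ is. By Lemma 7(1), $f$ induces a bounded morphism $T^*\to F$. Hence all theorems of $\mathsf L$ are true at $w$ under all valuations.

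(2) If a valid edge fork $P$ has a shape outside the stated set, then the reflexive transitive (resp. reflexive) closure of $P$ refutes $\mathsf{ax}(P,p)\in\mathsf L$. Conversely, assume the inclusion for $S$. By Lemma 7(3), valid equality forks have shape $(0,0)$. Thus every preorder (resp. reflexive frame) satisfies all valid forks, and (1) applies. ∎

Call $k$ a *bound* for $(n,m)$ iff the following holds in all frames of $\mathcal C$:

> $(*)$ if $x$ ends a path of length $k$, $xR^nu$, $xR^mv$, and both $u$ and $v$ start paths of length $k$, then $uRv$.

Every $(n,m)\in S$ has a bound, namely the height of a valid edge fork of this shape. Indeed, the stem can be mapped to the path ending in $x$, and each tail to a path towards $u$ or $v$, continued beyond them if necessary. Any number larger than a bound is again a bound.

**Lemma 9.** *Let $(n,m),(a,b)\in S$.*

- (a) *If $n,m\ge1$, then $(n-1,m-1)\in S$.*
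- (b) *If $m\geq1$, then $(n+a,\ m+b-1)\in S$.*
- (c) *If $n\geq1$, then $(n+b-1,\ m+a)\in S$.*

*Proof.* Take $(u,v)$ in $\Omega$ of the desired shape, with meet $y$ deeper than a common bound for $(n,m)$ and $(a,b)$. By Lemma 7(1), it suffices to show $h(u)Rh(v)$ for each homomorphism $h$ from $\Omega$ to a frame in $\mathcal C$. All values of $h$ start infinite paths.

For (a), apply $(*)$ at the image of the parent of $y$.

For (b), let $x$ lie $a$ steps from $y$ towards $u$, and let $z$ lie $b$ steps from $y$ towards $v$. Then $h(x)Rh(z)$ by $(*)$ for $(a,b)$. Hence $h(x)R^nh(u)$ and $h(x)R^mh(v)$, and $(*)$ for $(n,m)$ applies.

For (c), use the same argument with $x$ towards $v$ and $z$ towards $u$. ∎

**Theorem 10.** *The profile $S$ is of at least one of the following kinds:*

- symmetric: $S\subseteq\{(0,0),(0,1),(1,0)\}$;
- graded: $S\subseteq\{(n,n+1)\mid n\in\mathbb N\}$;
- transitive: $S\subseteq\{0\}\times\mathbb N$ *and* $(0,m)\in S$ *for some* $m\ge2$;
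- periodic: $(0,d+1),(d,1)\in S$ *for some* $d\geq1$.

*Proof.* Suppose $S$ is of none of the first three kinds. Then it contains some $(n,m)$ with $n\geq1$.

We first find a shape in $S$ with both coordinates positive. If $m\ge1$, we have one. If $m=0$ and $n\geq2$, rule (c) of Lemma 9, applied to this shape and itself, gives $(n-1,n)$. If $(n,m)=(1,0)$, rule (c) says that $S$ is closed under swapping coordinates. As $S$ is not of the symmetric kind, it then contains either a shape with positive coordinates or some $(n',0)$ with $n'\ge2$, which has been dealt with.

So assume $n,m\geq1$. Rule (c) gives $(n+m-1,n+m)\in S$, whence $(1,2)\in S$ by (a). As $S$ is not graded, it contains some $(a,b)$ with $d:=|b-a-1|\geq1$. Rules (b) and (c) for $(1,2)$ and $(a,b)$ give

$$(a+1,b+1)\in S\qquad\text{and}\qquad(b,a+2)\in S.$$

If $b>a+1$, rule (a) reduces these to $(0,d+1)$ and $(d,1)$. If $b<a+1$, it reduces them to $(d,1)$ and $(0,d+1)$. ∎

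**Example 11.** The Euclidean frames have a periodic profile with $d=1$, and $1$ is a bound for both $(0,2)$ and $(1,1)$. The frames for $\mathsf e_{n,n+1}$ have a graded profile because they include $\mathbb N$ with the successor relation. For the same reason, their logic is not locally tabular. The frames for $\Box(\Diamond\Diamond p\to\Diamond p)$, a theorem of $\mathsf{K5}$, have a transitive profile.

## 4 Uniform Lyndon Interpolation

**Lemma 12.** *If $S$ is transitive, then $\mathsf L$ does not have the UIP.*

*Proof.* Let $k$ be a bound for $(0,m)\in S$, where $m\ge2$, and put $N:=2k+m$. By $(*)$, every path of length $N$ in a frame of $\mathcal C$ can be shortened. Hence $\bigcup_{i<N}R^i$ is a preorder. Obtain $\psi^\circ$ from $\psi$ by recursively replacing $\Box$ with $\bigwedge_{i<N}\Box^i$ and $\Diamond$ with $\bigvee_{i<N}\Diamond^i$. Then $\vdash_{\mathsf{S4}}\psi$ implies $\vdash_{\mathsf L}\psi^\circ$, and $\psi$ is $\mathsf{S4}$-equivalent to $\psi^\circ$. Also, $\mathsf L\subseteq\mathsf{S4}$ by Lemma 8.

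Suppose $\chi$ is a uniform interpolant of $\varphi^\circ$ w.r.t. $\{p,\overline p\}$ in $\mathsf L$. Then $\vdash_{\mathsf{S4}}\varphi\to\chi$. If $\vdash_{\mathsf{S4}}\varphi\to\psi$ with $p,\overline p\notin\mathsf{Lit}(\psi)$, then $\vdash_{\mathsf L}\varphi^\circ\to\psi^\circ$. So $\vdash_{\mathsf L}\chi\to\psi^\circ$, and $\vdash_{\mathsf{S4}}\chi\to\psi$. Thus the UIP for $\mathsf L$ would imply the UIP for $\mathsf{S4}$, contrary to Theorem 4. ∎

The positive half needs three ingredients: interpolants for $\mathsf K$, a finite description of the closure on the first layers of a tree, and a way of making the remaining layers irrelevant. The first is the standard construction (cf. [1,3]), which we recall in the form we need. Output formulas are represented as dags, i.e., equal subformulas are shared.

**Lemma 13.** *Given a formula $\theta$ and a set $Q$ of its atoms, one can compute in time $2^{O(|\theta|)}$ a formula $A_Q(\theta)$ such that:*

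1. *every literal of $A_Q(\theta)$ is a literal of $\theta$ whose atom is not in $Q$;*
2. *$\vdash_{\mathsf K}\theta\to A_Q(\theta)$;*
3. *if $\mathcal M,w\vDash A_Q(\theta)$, then there are a tree model $\mathcal T$ with $\mathcal T,\rho\vDash\theta$ and a bounded morphism $f$ from its tree to the frame of $\mathcal M$ such that $f(\rho)=w$ and each node $y$ agrees with $f(y)$ on all atoms outside $Q$.*

*Proof.* Define $A(\Gamma)$ for $\Gamma\subseteq\mathsf{Sub}(\theta)$ by recursion on the total length of $\Gamma$. Put $A(\varnothing):=\top$. If $\Gamma$ contains a conjunction or disjunction, remove the first one, using

$$A(\Gamma',\alpha\wedge\beta):=A(\Gamma',\alpha,\beta),\qquad A(\Gamma',\alpha\vee\beta):=A(\Gamma',\alpha)\vee A(\Gamma',\beta).$$

Otherwise $\Gamma=\Lambda,\Box\Pi,\Diamond\Delta$, where $\Lambda$ consists of literals and constants. Put $A(\Gamma):=\bot$ if $\Lambda$ contains $\bot$ or a complementary pair. If it does not, let $\Lambda^-$ be $\Lambda$ without the literals over $Q$, and put

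$$A(\Gamma):=\bigwedge\Lambda^-\wedge\Box A(\Pi)\wedge\bigwedge_{\delta\in\Delta}\Diamond A(\Pi,\delta).$$

Let $A_Q(\theta):=A(\{\theta\})$. There are at most $2^{|\theta|}$ sets $\Gamma$. Properties (1)–(3), with $\bigwedge\Gamma$ in place of $\theta$, follow by induction. Only (3) needs comment. For $\Gamma=\varnothing$, unravel $\mathcal M$. For the last clause, take a root over $w$ that agrees with $w$ outside $Q$ and satisfies $\Lambda$. Attach a tree for $\Pi$ over every successor of $w$. For each $\delta\in\Delta$, also attach a tree for $\Pi,\delta$ over a successor satisfying $A(\Pi,\delta)$. ∎

**Definition 14 (Basis).** A *$D$-basis* is a finite set $\mathcal P$ of valid forks with the following property. Whenever a tree $T$ has a bounded morphism to a frame in $\mathcal C$, $|u|,|v|\le D$, and $u\rightsquigarrow v$ (resp. $u\approx v$), some edge (resp. equality) fork from $\mathcal P$ fits $(u,v)$.

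**Lemma 15.** *A $D$-basis exists for every $D$.*

*Proof.* There are finitely many spines whose marked nodes have depth at most $D$. For each of them, and each of the two kinds of fork, consider the vectors $(t_s)_s$ of tail lengths of valid forks. By Dickson's lemma, only finitely many of these are minimal in the coordinatewise order. Collect the corresponding forks. Since shortening tails preserves fitting, Lemma 7(1) shows that they form a $D$-basis. ∎

Until Theorem 19, assume that $S$ is not transitive. We attach a number $D_\varphi$ and a set $\Sigma_\varphi$ to each formula $\varphi$.

- If $S$ is symmetric or graded, put $D_\varphi:=\mathsf{md}(\varphi)$ and $\Sigma_\varphi:=\mathsf{Sub}(\varphi)\cup\mathsf{Sub}(\overline\varphi)$.
- Otherwise $S$ is periodic. Fix $d$ as in Theorem 10 and a common bound $c\ge1$ for $(0,d+1)$ and $(d,1)$. Put $D_\varphi:=2c+d$ and
$$\Sigma_\varphi:=\mathsf{Sub}(\varphi)\cup\mathsf{Sub}(\overline\varphi)\cup\{\psi\wedge\Diamond^c\top\mid\psi\in\mathsf{Sub}(\varphi)\}.$$

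**Definition 16 (Coherence).** A tree model $\mathcal T$ is *$\varphi$-coherent* iff for all $u,v$ of depth at most $D_\varphi$ and all $\psi\in\Sigma_\varphi$ true at $v$,

$$u\rightsquigarrow v\ \text{ implies }\ \mathcal T,u\vDash\Diamond\psi,\qquad u\approx v\ \text{ implies }\ \mathcal T,u\vDash\psi.$$

**Lemma 17 (Folding).** *Let $\mathcal T$ be a $\varphi$-coherent model on a tree $T$ with $\mathcal T,\rho\vDash\varphi$, and let $f\colon T\to F$ be a bounded morphism with $F\in\mathcal C$. There is a set $Y\subseteq T$ containing $\rho$ such that the induced subframe $G$ of $T^*$ on $\{[y]\mid y\in Y\}$ has the following properties:*

1. *$G\in\mathcal C$, and $g([y]):=f(y)$ is a bounded morphism $G\to F$;*
2. *$(G,U),[\rho]\vDash\varphi$ for every valuation $U$ under which $[y]$ agrees with $y$ on the atoms of $\varphi$ for all $y\in Y$ with $|y|\le D_\varphi$.*

*Proof.* For any $Y$ containing $\rho$, we have $G\in\mathcal C$ by Lemma 7(2), and $g$ is a well-defined homomorphism by Def. 6. So for (1) we only have to lift successors.

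**Symmetric or graded $S$.** Take $Y:=T$. Successors lift because $f$ is a bounded morphism and $E\subseteq{\rightsquigarrow}$. We show by induction on $\psi\in\mathsf{Sub}(\varphi)$ that

$$\mathcal T,y\vDash\psi\quad\Longrightarrow\quad(G,U),[y]\vDash\psi\tag{†}$$

whenever $|y|+\mathsf{md}(\psi)\le D_\varphi$. Literals, constants, $\wedge$, and $\vee$ are immediate, and a diamond is witnessed by a child of $y$. Let $\psi=\Box\chi$ and $y\rightsquigarrow v$. The shape of $(y,v)$ is in $S$, so $|v|\le|y|+1$. If $\overline\chi$ were true at $v$ in $\mathcal T$, coherence would give $\mathcal T,y\vDash\Diamond\overline\chi$. Hence $\mathcal T,v\vDash\chi$, and the IH applies.

**Periodic $S$.** Call a node *tall* iff it satisfies $\Diamond^c\top$. Obtain $Y$ by deleting all tall nodes of depth $c+d+1$ together with their descendants. Then all nodes of $Y$ have depth at most $2c+d=D_\varphi$.

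Suppose $y\in Y$ has a deleted child $z$, and let $x$ be the ancestor of $y$ of depth $c$. Then $x,y,z$ are tall, $xE^dy$, and $xE^{d+1}z$. Applying $(*)$ for $(0,d+1)$ and $(d,1)$ to the homomorphic images of these nodes, we get

$$x\rightsquigarrow z,\qquad\text{and}\qquad y\rightsquigarrow z'\ \text{ for every tall child }z'\text{ of }x.\tag{‡}$$

All children of $x$ lie in $Y$, since $d\ge1$. They will stand in for $z$.

To lift successors, let $y\in Y$ and $f(y)Rw$. Choose a child $z$ of $y$ with $f(z)=w$. If $z\in Y$, we are done. Otherwise $f(x)Rw$ by (‡), so $x$ has a child $z'$ with $f(z')=w$. Bounded morphisms preserve and reflect $\Diamond^c\top$, so $z'$ is tall. Thus $y\rightsquigarrow z'$ by (‡).

For (2), we prove (†) for all $y\in Y$. The case of $\Box$ follows from coherence as before, because all of $Y$ lies within depth $D_\varphi$. The only new case is a formula $\Diamond\chi$ witnessed by a deleted child $z$ of $y$. Then $\mathcal T,z\vDash\chi\wedge\Diamond^c\top$. By (‡) and coherence, $\mathcal T,x\vDash\Diamond(\chi\wedge\Diamond^c\top)$. So $x$ has a tall child $z'$ satisfying $\chi$. Now $y\rightsquigarrow z'$ by (‡), and the IH applies to $z'$. ∎

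For Euclidean frames we can take $c=d=1$, and every node other than the root is tall. So $Y$ consists of the root and the next two layers, as in the layered sequents of [7].

We now define the interpolant of $\varphi$ w.r.t. $X$. Let $Q$ consist of a fresh atom $p'$ for each atom $p$ of $\varphi$, and let $\varphi'$ and $\ell'$ result from priming all atoms. Put $D:=D_{\varphi'}$, choose a $D$-basis $\mathcal P$, and set

$$\theta(\varphi,X):=\varphi'\ \wedge\bigwedge_{P\in\mathcal P,\ \chi\in\Sigma_{\varphi'}}\mathsf{ax}(P,\chi)\ \wedge\ \bigwedge_{i\le D}\Box^i\bigwedge_{\ell\in\mathsf{Lit}(\varphi)\setminus X}(\ell'\to\ell).$$

The axiom instances use both polarities, but only of primed atoms. The original literals occur in the last conjunct alone.

**Lemma 18.** *If $S$ is not transitive, then $\eta:=A_Q(\theta(\varphi,X))$ is a uniform Lyndon interpolant of $\varphi$ w.r.t. $X$ in $\mathsf L$.*

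*Proof.* Condition (1) of Def. 2 follows from Lemma 13(1).

For (2), substitute $p$ for each $p'$ in $\vdash_{\mathsf K}\theta(\varphi,X)\to\eta$. This leaves $\eta$ unchanged, turns $\varphi'$ into $\varphi$, and turns the other conjuncts into theorems of $\mathsf L$.

For (3), assume $\vdash_{\mathsf L}\varphi\to\psi$ and $\mathsf{Lit}(\psi)\cap X=\varnothing$. Let $\mathcal M,w\vDash\eta$, where the frame $F$ of $\mathcal M$ is in $\mathcal C$ and, in the serial case, is serial. We show that $\mathcal M,w\vDash\psi$.

Take $\mathcal T$ and $f$ from Lemma 13(3). The axiom instances are true at $\rho$ and $\mathcal P$ is a $D$-basis, so $\mathcal T$ is $\varphi'$-coherent. Take $Y$, $G$, and $g$ from Lemma 17 for $\varphi'$. If $F$ is serial, so is $G$, because $g$ is a bounded morphism.

Define a valuation $U$ of the primed atoms on $G$. If $a=[y]$ for some $y\in Y$ with $|y|\le D$, copy their values from $y$. By coherence, the choice of $y$ does not matter. At every other $a$, make $p'$ true iff $\mathcal M,g(a)\vDash p$. Then $(G,U),[\rho]\vDash\varphi'$. The last conjunct of $\theta(\varphi,X)$ and the definition of $U$ give, for all $a$,

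$$(G,U),a\vDash\ell'\ \Longrightarrow\ \mathcal M,g(a)\vDash\ell\qquad\text{for }\ell\in\mathsf{Lit}(\varphi)\setminus X.\tag{§}$$

Define a model $\mathcal N$ on $G$ in two steps. First give each $a$ the valuation of $g(a)$. Then, for each $\ell\in X\cap\mathsf{Lit}(\varphi)$ with $(G,U),a\vDash\ell'$, make $\ell$ true at $a$. No conflict arises, since $p'$ and $\overline{p'}$ are never both true.

For every $\ell\in\mathsf{Lit}(\varphi)$, if $(G,U),a\vDash\ell'$, then $\mathcal N,a\vDash\ell$. For $\ell\in X$, this is the second step. For $\ell\notin X$, the first step makes $\ell$ true by (§), and the second does not undo this because $\overline{\ell'}$ is false at $a$. By monotonicity, $\mathcal N,[\rho]\vDash\varphi$, and hence $\mathcal N,[\rho]\vDash\psi$.

Finally, the second step only makes literals from $X$ true. So any literal outside $X$ that is true at $a$ in $\mathcal N$ is true at $g(a)$ in $\mathcal M$. By Lemma 3, $\mathcal M,w\vDash\psi$. ∎

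**Theorem 19.** *For every Horn logic $\mathsf L$, the following are equivalent:*

1. *$\mathsf L$ has the ULIP;*
2. *$\mathsf L$ has the UIP;*
3. *$\mathsf L\subseteq\mathsf{KT}$ or $\mathsf L\not\subseteq\mathsf{S4}$.*

*Proof.* By Lemma 8(2), condition (3) says that $S$ is not transitive. Thus (2) implies (3) by Lemma 12, and (3) implies (1) by Lemma 18. Trivially, (1) implies (2). ∎

**Corollary 20.** *An extension of $\mathsf K$ or $\mathsf{KD}$ by a set of axioms $\Diamond^mp\to\Box^n\Diamond p$ has the ULIP unless all these axioms have $n=0$ and at least one has $m\geq2$. In that case it lacks the UIP.*

*Proof.* By Sahlqvist's theorem, this is a Horn logic. It is contained in $\mathsf{S4}$ iff all the axioms have $n=0$, and in $\mathsf{KT}$ iff, in addition, they all have $m\le1$. ∎

**Corollary 21.** *It is decidable whether the Horn logic given by a finite set $\Phi$ of universal Horn sentences has the UIP.*

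*Proof.* For $B\subseteq\mathbb N$ containing $1$, let $\Omega_B$ be $\Omega$ with the relation $\bigcup_{m\in B}E^m$. If $\Omega_B\in\mathcal C$, then $S\subseteq\{0\}\times B$, because every fork embeds into $\Omega$. Conversely, if $S=\{0\}\times B$, then $\Omega_B\in\mathcal C$. Indeed, by Lemma 7 and $(*)$, each finite induced subframe of $\Omega_B$, shifted deep enough, is an induced subframe of $\Omega^*\in\mathcal C$.

For ultimately periodic $B$, the relation of $\Omega_B$ is definable in the monadic second-order theory of $\Omega$, which is decidable [16]. So we can test whether $\Omega_B\vDash\Phi$.

First test $B=\{1\}$ and $B=\{0,1\}$. If either test succeeds, then $\mathsf L\subseteq\mathsf{KT}$ and the UIP holds. Otherwise $S\not\subseteq\{(0,0),(0,1)\}$. Now search in parallel for

- a first-order derivation from $\Phi$ of an edge fork of some shape $(n,m)$ with $n\geq1$, and
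- an ultimately periodic $B\ni1$ with $\Omega_B\vDash\Phi$.

The first search succeeds iff $S$ is not transitive. The second can succeed only if $S$ is transitive. In that case it does succeed: $S=\{0\}\times B$, where $B$ contains some $m\ge2$ and, by Lemma 9(b), is closed under adding $m-1$, hence ultimately periodic. ∎

To bound the cost of the construction, we use the following lemma, proved in the Appendix.

**Lemma 22.** *If $\mathcal C$ is defined by a fixed finite set of forks and $S$ is symmetric or graded, then a $D$-basis can be computed in time polynomial in $D$.*

**Theorem 23.** *Fix a finitely axiomatizable Horn logic $\mathsf L$ with the UIP. Given $\varphi$ and $X\subseteq\mathsf{Lit}(\varphi)$, a uniform Lyndon interpolant $\exists X\varphi$ can be computed, as a dag, in time $2^{\mathrm{poly}(|\varphi|)}$.*

*Proof.* By Lemmas 13 and 18, it suffices to compute $\theta(\varphi,X)$ in polynomial time. If $S$ is periodic, then $D$ does not depend on $\varphi$, and one fixed basis serves for all inputs.

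Let $S$ be symmetric or graded. Since $\mathsf L$ is finitely axiomatizable, finitely many of the axioms from Lemma 8(1) suffice. By Sahlqvist's theorem, we may replace $\mathcal C$ with the class defined by the corresponding forks. This class contains $\mathcal C$, so its profile is still symmetric or graded. Now Lemma 22 applies with $D=\mathsf{md}(\varphi)$. ∎

Finite axiomatizability cannot be dropped. The following is also proved in the Appendix.

**Proposition 24.** *There are continuum many Horn logics with the ULIP, and for some of them no algorithm computes uniform interpolants.*

## 5 Conclusion

We have shown that a unimodal Horn logic lacks uniform interpolation exactly when it is contained in $\mathsf{S4}$ but not in $\mathsf{KT}$, and that all other unimodal Horn logics have uniform Lyndon interpolation. The two layers that suffice for $\mathsf{K5}$ are an instance of a folding construction available for every periodic profile.

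Our interpolants come from a reduction to $\mathsf K$, and the polynomial in Theorem 23 depends on the logic. Lemma 17 suggests sequent calculi with $2c+d$ layers for periodic profiles, from which interpolants might be extracted by proof search as in [7]. We have not developed these. We also leave open the case of several interacting modalities, where a shape is a pair of words and the arithmetic behind Theorem 10 is unavailable.

## A Appendix

**Lemma 22.** *If $\mathcal C$ is defined by a fixed finite set of forks and $S$ is symmetric or graded, then a $D$-basis can be computed in time polynomial in $D$.*

*Proof.* Let the defining forks have height at most $k$. On any tree, $(\rightsquigarrow,\approx)$ is the least pair of relations such that

- $E\subseteq{\rightsquigarrow}$, $\approx$ is an equivalence, and $\rightsquigarrow$ is invariant under $\approx$;
- for each defining edge (resp. equality) fork $P$ and each homomorphism $h\colon P\to(T,\rightsquigarrow)$, we have $h(u_P)\rightsquigarrow h(v_P)$ (resp. $h(u_P)\approx h(v_P)$).

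Indeed, these rules are sound, and the quotient by the least such pair lies in $\mathcal C$. In particular, validity of a given fork can be tested in polynomial time by computing its closure. By Lemma 7 and the assumption on $S$, nodes related by $\approx$ have equal depth, and the depths of nodes related by $\rightsquigarrow$ differ by at most one.

**Claim.** Let $f$ be a bounded morphism from a tree $T$ to a frame in $\mathcal C$. Let $e\in\mathbb N$, and let $T'$ consist of the nodes of depth at most $e+k+1$. If $|v|\le e$ and $u\rightsquigarrow v$ or $u\approx v$ holds in $T$, then the same holds in $T'$.

We use induction on derivations by the above rules. The first group of rules is unproblematic because $\approx$ preserves depth. Consider an application of a defining fork $P$ via $h$, with $h(u_P)=u$ and $h(v_P)=v$. We modify $h$ to obtain an application in $T'$.

First we deal with tails. For a spine node $s$, the world $f(h(s))$ starts a path of length $t_s$. As $f$ is a bounded morphism, $h(s)$ starts an $E$-path of that length. If $|h(s)|\le e+1$, this path lies in $T'$, and we can send the tail of $s$ to it.

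If $S$ is graded, every $\rightsquigarrow$-edge increases depth by one. So $h$ maps the spine to nodes of depth at most $e$. The images of the spine edges hold in $T'$ by the IH, and we are done.

Let $S$ be symmetric. Then every $\rightsquigarrow$-edge is a tree edge, a loop, or a reversed tree edge. Valid equality forks have shape $(0,0)$ and are trivial. For an edge fork of shape $(0,1)$, the conclusion is one of the premises. This leaves shapes $(0,0)$ and $(1,0)$, in which the stem ends in $v_P$. For shape $(1,0)$, if the premise $v\rightsquigarrow u$ is not a tree edge, then the conclusion is either that premise or a tree edge. So we may assume that $u$ is $v$ or a child of $v$.

If $h$ maps the stem to tree edges only, then it maps the whole spine to tree edges between ancestors of $u$, and only the tails need moving. Otherwise, let $z\rightsquigarrow x$ be the last non-tree edge on the image of the stem. Then $x$ is an ancestor of $v$, so this edge holds in $T'$ by the IH. Since $z$ is $x$ or a child of $x$, the node $x$ lies on a $\rightsquigarrow$-cycle of $T'$. Send the stem up to this occurrence of $x$, together with its tails, around that cycle. The rest of the spine is mapped to tree edges between ancestors of $u$, and its tails are moved as before. This proves the Claim.

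Now let $T,u,v$ be as in Def. 14, and take $e:=|v|$. Let $P$ be the fork of the appropriate kind that has the spine of $(u,v)$, with $t_s$ the height of $s$ in $T'$. By the Claim and the argument for Lemma 7(1), $P$ is valid and fits $(u,v)$.

The numbers $|s|+t_s$ lie in $\{e-1,\dots,e+k+1\}$ and do not increase along the paths from $\rho$ to $u$ and to $v$. For each of the at most $(D+1)^3$ spines, this leaves at most $(D+2)^{2(k+3)}$ choices of tails. Enumerate these forks, each of size polynomial in $D$, and keep the valid ones. ∎

**Proposition 24.** *There are continuum many Horn logics with the ULIP, and for some of them no algorithm computes uniform interpolants.*

*Proof.* For $k\ge1$, let $P^k$ be the edge fork of shape $(1,2)$ with a stem of length $k$, a tail of length $k+3$ at the root, a tail of length $1$ at $u_{P^k}$, and all other tails of length $0$. For nonempty $I\subseteq\{1,2,\dots\}$, let $\mathsf L_I$ be the logic of the frames satisfying $P^k$ for all $k\in I$. The profile contains $(1,2)$, so $\mathsf L_I$ has the ULIP.

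As a frame, $P^j$ fails the fork $P^j$ but satisfies $P^k$ for $k\ne j$. To see this, note that a violating homomorphism $P^k\to P^j$ must send the meet to a non-root node with two children, hence to the meet of $P^j$. Thus $k<j$, and the root goes to the stem node of depth $j-k$. That node has height $k+2$, which is too small for the tail. Consequently, $\mathsf{ax}(P^j,p)\in\mathsf L_I$ iff $j\in I$, and the logics $\mathsf L_I$ are pairwise distinct.

Obtain the frame $F^j$ from $P^j$ by letting both children of the meet see both grandchildren of the meet. Then $F^j$ satisfies every $P^k$, and the roots of $F^j$ and $P^j$ satisfy the same atom-free formulas.

Let $\chi_j$ be a uniform interpolant of $P^j[\Box\overline p,p]$ w.r.t. $\{p,\overline p\}$ in $\mathsf L_I$. It contains no atoms. If $j\notin I$, then $P^j$ is a frame for $\mathsf L_I$ at whose root $P^j[\Box\overline p,p]$ is satisfiable, so $\chi_j$ is true there. If $j\in I$, then $\vdash_{\mathsf L_I}\chi_j\to\bot$, so $\chi_j$ is false at the root of $F^j$ and hence at that of $P^j$. An algorithm for uniform interpolants in $\mathsf L_I$ would therefore decide $I$, which is impossible when $I$ is not recursive. ∎
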